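\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf AutoGFI with Too Many Components: Efficiency of the Fiducial Mean
up to a Square-Root Threshold in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AutoGFI generates a fiducial sample by subtracting fresh noise from the data and
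refitting. In a low-rank model whose rank is set too high, every draw overfits
more than least squares does. This paper asks how much of the overfitting
survives in the mean of the draws. Consider a strong low-rank $p\times p$ signal
in Gaussian noise, fitted with $k=o(p)$ surplus components. In units of the noise
variance, the excess risk is asymptotically $4kp$ for least squares and $2kp$ for
the mean of the exact generalized fiducial distribution. For the AutoGFI mean it
is $(1280/27)k^2$, which does not grow with the dimension. For $p\times q$
matrices with $p\le q$, true rank $r$ and fitted rank $R$, the worst-case risk is
of exact order $rq+R^2q/p$, with no condition on the signal. The mean is
therefore rate optimal precisely when $R=O(\sqrt{rp})$. The upper bound also
holds with the penalty, debiasing and rejection steps of the algorithm. We
further obtain intervals of oracle length without estimating the rank, and we
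prove efficiency in regression on matrix covariates with far fewer observations
than coefficients.
\end{abstract}

\section{Introduction}\label{sec:intro}

The fiducial argument of \citet{Fisher} transfers the randomness of the noise to
the parameter. Generalized fiducial inference \citep{Hannig} makes this into a
general recipe, whose output is called the generalized fiducial distribution
(GFD). For additive noise, \citet{Du} proposed an approximation, AutoGFI, that
needs only a fitting routine: a simulated copy of the noise is subtracted from
the data, the model is refitted, and the process is repeated. Their theory treats
a regular model of fixed dimension, where the draws are centered at the ordinary
estimator to first order.

Their applications go beyond that setting. For tensor regression they propose
the entrywise mean or median of the draws as a point estimate. They fit ten
components to every test image, including one of rank three, and AutoGFI is
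nevertheless the most accurate of the methods they compare. A draw is fitted to
data with twice the true noise variance, so one would expect surplus components
to be especially harmful. This raises the question studied here.
\emph{What does the mean of the AutoGFI sample pay for a rank that is too large?}

Existing results suggest a cost proportional to the dimension for each surplus
component. Least squares pays the leading eigenvalues of a Wishart matrix
\citep{Fukumizu}. Bayesian prediction under the Jeffreys prior, whose posterior
is the GFD in these models, pays for every parameter \citep{Watanabe}. A smooth
prior on the factors improves the constant but not the order \citep{Aoyagi}. The
usual remedies act on the surplus components directly, by thresholding
\citep{Gavish} or by adaptive shrinkage \citep{Mauri}. Among methods that keep
them, \citet{Choi} obtain valid intervals for a bounded fitted rank, using
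external weighting matrices and in general losing efficiency. \citet{Liao} show
that a fixed number of extra principal components is harmless for subsequent
inference.

We show that the AutoGFI mean follows a different law, even when nothing is
selected, penalized or rejected. Let the signal be a $p\times q$ matrix of rank
$r$, with $p\le q$, and let $R$ be the fitted rank.
\begin{itemize}
\item \emph{Threshold}: the worst-case risk is of exact order
$\sigma^2(rq+R^2q/p)$, in all dimensions and with no logarithmic factor.
\item \emph{Efficiency}: if $R=o(\sqrt{rp})$ and the signal is well above the
noise, the mean attains the known-rank risk, including the constant.
\item \emph{Exact price}: if least squares has excess risk $\sigma^2w$, then the
mean has excess risk asymptotic to $\frac{80}{27}\sigma^2w^2/(pq)$ for
$R=o(p)$. It can therefore beat the mean of the GFD, which AutoGFI was designed
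to approximate, by an unbounded factor.
\item \emph{Inference}: a second application of AutoGFI gives asymptotically
exact entrywise intervals of oracle length for $R=o(\sqrt p)$.
\item \emph{Regression}: for fixed $R$, efficiency persists with $n\gg q$ random
linear measurements in place of the $pq$ entries.
\end{itemize}

Averaging fits over added noise is the output smearing of \citet{Breiman}. It
works here because two draws overfit in nearly orthogonal directions. The
sensitivity of leading eigenvectors to noise is due to \citet{Chatterjee}; see
\citet{Bordenave} and, for singular vectors, \citet{Wang}. Their variance bounds
give squared overlaps of order at most $p^{-1/3}$ when a fixed fraction of the
noise is renewed. In the bulk of the spectrum, \citet{Bun} derive formulas for
averaged overlaps, and \citet{Cipolloni} prove bounds of order
$p^{-1+\varepsilon}$ for deformed Wigner matrices. Our results require the order
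$p^{-1}$ at the spectral edge, for a growing number of components and in the
presence of an arbitrary low-rank signal. We prove an estimate of this order for
truncated singular value decompositions and find its constant.

Section~\ref{sec:background} defines the estimators, and
Section~\ref{sec:general} compares them in a general additive noise model.
Sections~\ref{sec:matrix} and~\ref{sec:TR} treat low-rank matrix estimation and
tensor regression. Section~\ref{sec:conclude} concludes, and all proofs are in
the appendix.

\section{Background on AutoGFI and the Fiducial Mean}\label{sec:background}

Let $Y=\mu_0+U$, where $U\sim N(0,\sigma^2I_N)$, $\sigma$ is known, and $\mu_0$
lies in a closed set $\cM\subset\R^N$ of possible means $G(\theta)$. One draw of
AutoGFI \citep[Algorithm~1]{Du} is produced as follows.
\begin{enumerate}
\item Simulate $U^*$ from the law of $U$, independently of the data.
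\item Let $\theta^*$ minimize the loss $\frac12\|Y-U^*-G(\theta)\|^2$ plus a
penalty.
\item Add $H^{\rm pinv}\xi$ to $\theta^*$. Here $\xi$ is the gradient of the
penalty and $H$ is the Hessian of the loss. The matrix $H^{\rm pinv}$ inverts
only the singular values of $H$ that exceed $c$ times the largest one, $\zeta_1$.
\item Keep the result if its loss is at most $\epsilon$.
\end{enumerate}
We call the algorithm \emph{basic} when there is no penalty and
$\epsilon=\infty$. The fitted mean is then $\mu^*=\Pi(Y-U^*)$, where $\Pi$ is the
nearest point map of $\cM$, which is unique almost everywhere.

We compare three estimators. The first is least squares, $\hat\mu=\Pi(Y)$. The
second is the \emph{AutoGFI mean} $\bar\mu$, the expected fitted mean of an
accepted draw given $Y$. For the basic algorithm,
\[
\bar\mu=\E\{\Pi(Y-U^*)\mid Y\}.
\]
The third is the mean $\tilde\mu$ of the exact GFD. In a one-to-one smooth
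parametrization of dimension $d$, the Jacobian formula of \citet{Hannig}
multiplies the likelihood by $\det(\nabla G^\top\nabla G)^{1/2}$. This is the
area element of $\cM$. With $\cH^d$ denoting Hausdorff measure, we thus have
\[
\tilde\mu=\frac{\int_\cM x\,e^{-\|Y-x\|^2/2\sigma^2}\,d\cH^d(x)}
{\int_\cM e^{-\|Y-x\|^2/2\sigma^2}\,d\cH^d(x)} .
\]

\section{Three Risks in Additive Noise Models}\label{sec:general}

The perturbed data $Y-U^*$ have noise variance $2\sigma^2$. Their likelihood
ratio statistic for testing $\mu_0$ within $\cM$ is
\[
\Lambda=\frac{\|Y-U^*-\mu_0\|^2-\|Y-U^*-\mu^*\|^2}{2\sigma^2}.
\]
In a linear model $\Lambda\sim\chi^2_d$, so the numbers $\E\Lambda$, $d$ and
$\frac12\Var\Lambda$ agree. At a singular point they can be far apart, and each
one governs a different estimator.

\begin{theorem}\label{thm:general}
The basic algorithm satisfies
$\E\|\bar\mu-\mu_0\|^2\le\frac12\sigma^2\Var\Lambda$. If $\cM-\mu_0$ is a cone
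whose intersection with the unit ball has positive finite $\cH^d$ measure, then
also
\[
\E\|\hat\mu-\mu_0\|^2=\sigma^2\E\Lambda,\qquad
\E\|\tilde\mu-\mu_0\|^2=\sigma^2d,\qquad
\E\|\bar\mu-\mu_0\|^2\ge\sigma^2\frac{(\E\Lambda)^2}{N}.
\]
\end{theorem}

The upper bound is an instance of the link between variance and chaos in
\citet{Chatterjee}. The identity for $\tilde\mu$ is an exact counterpart of the
asymptotic result of \citet{Watanabe}. A surplus component adds a large but
nearly deterministic amount to $\Lambda$, so some gain from averaging can be
expected. We show next that for low-rank matrices the AutoGFI mean attains even
the \emph{lower} bound, up to a constant.

\section{Low-Rank Matrix Estimation}\label{sec:matrix}

\subsection{Problem Definition}

We use the matrix model of \citet[Section~7]{Du} with all entries observed:
\[
Y=M+U\in\R^{p\times q},\qquad U_{ij}\overset{iid}{\sim}N(0,\sigma^2),\qquad
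\rank M\le r\le R\le p\le q,
\]
where $R\ge1$. The model $\cM_R$ is the set of matrices of rank at most $R$. Its
dimension is $d_R=R(p+q-R)$, and its nearest point map $\Pi_R$ is the truncated
singular value decomposition. The three estimators are written $\hat M$,
$\bar M$ and $\tilde M$.

We write $s_1\ge\dots\ge s_p$ for singular values, and $\|\cdot\|$,
$\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.
Let $P$ and $Q$ project on the column and row spaces of $M$. The projection on
the tangent space at $M$ is $P_T\Delta=\Delta-(I-P)\Delta(I-Q)$. If
$\rank M=r$, an oracle that knows this space has error $P_TU$ and risk
$\sigma^2d_r$, which is the Cram\'er--Rao bound for known rank.

\subsection{AutoGFI for Low-Rank Matrices}

The parameter is $\theta=(A,B)$, where each factor has $R$ columns and
$G(\theta)=AB^\top$. The penalty is $\frac\lambda2(\|A\|^2+\|B\|^2)$. Write
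$Y-U^*=\sum_is_iu_iv_i^\top$ and $a_i=(s_i-\lambda)_+^{1/2}$. In Step~2 we take
the standard minimizer, for which the $i$th columns of $A$ and $B$ are $a_iu_i$
and $a_iv_i$ \citep{Hastie}.

\begin{assumption}\label{ass:tuning}
The constants $c\in(0,1)$ and $K<\infty$ are fixed. The tuning parameters
$\lambda$ and $\epsilon$ may depend on $Y$. They satisfy
$0\le\lambda\le K\sigma\sqrt q$, and a draw is accepted with probability at least
$1/2$ given $Y$.
\end{assumption}

This includes the basic algorithm. It also includes the rejection rule of
\citet{Du} computed from the exact quartiles of the loss, which accepts at least
three quarters of the draws. No lower bound is placed on $\lambda$, so all $R$
components may be active in every draw.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:tuning}, there is $C=C(c,K)$ such that
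every $M\in\cM_r$ satisfies
\[
\E\|\bar M-M\|^2\le C\sigma^2\Bigl(rq+\frac{R^2q}{p}\Bigr).
\]
\item[(b)] For the basic algorithm,
$\sup_{M\in\cM_r}\E\|\bar M-M\|^2\ge\frac12\sigma^2(rq+R^2q/p)$.
\item[(c)] For the basic algorithm, if $R^2/(rp)\to0$ and
$s_r(M)/(\sigma\sqrt q)\to\infty$, then
\[
\E\|\bar M-M-P_TU\|^2=o(\sigma^2d_r),\qquad \E\|\bar M-M\|^2\sim\sigma^2d_r .
\]
\end{enumerate}
\end{theorem}

The minimax risk over $\cM_r$ is of order $\sigma^2rq$. Hence the basic AutoGFI
mean is rate optimal if and only if $R=O(\sqrt{rp})$. By
Theorem~\ref{thm:general}, both $\hat M$ and $\tilde M$ have risk at least
$\sigma^2Rq$ at $M=0$, so they can be rate optimal only if $R=O(r)$.

The next theorem gives the exact price of the surplus components.

\begin{theorem}\label{thm:price}
Let $\rank M=r<R$, and put $k=R-r$, $p'=p-r$ and $q'=q-r$. As $\sigma\to0$ with
everything else fixed, the risks of $\hat M$, $\tilde M$ and the basic $\bar M$,
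divided by $\sigma^2$, converge to
\[
d_r+w,\qquad d_r+k(p'+q'-k),\qquad d_r+\cE,
\]
respectively, where $w$ and $\cE$ depend only on $(k,p',q')$. If $p'\to\infty$,
$p'/q'\to\gamma\in(0,1]$ and $k=o(p')$, then
\[
w\sim k\bigl(\sqrt{p'}+\sqrt{q'}\bigr)^2,\qquad
\cE\sim\frac{80}{27}\,\frac{w^2}{p'q'} .
\]
\end{theorem}

For square matrices and $R=o(p)$, the three excess risks are asymptotic to
$4kp$, $2kp$ and $(1280/27)k^2$.

The individual draws do not share this gain. In the limit of
Theorem~\ref{thm:price}, their mean squared distance from $\bar M$ is
$\sigma^2(d_r+2w-\cE)$, which overstates the error of $\bar M$. This can be
repaired within the same method, because $\bar M=F(Y)$ with
$F(y)=\E\Pi_R(y-U)$ is itself a fitting routine. Applying AutoGFI to it gives the
draws $M^{**}=F(Y-U^*)$.

\begin{theorem}\label{thm:interval}
Let $r\ge1$ be fixed, $p\asymp q\to\infty$, $R=o(\sqrt p)$ and
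$s_r(M)/(\sigma\sqrt q)\to\infty$. Consider an entry $(i,j)$ with
$P_{ii}+Q_{jj}\asymp1/p$, and fix $\alpha\in(0,1)$. The interval between the
conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $M^{**}_{ij}$ covers
$M_{ij}$ with probability tending to $1-\alpha$. Its length is
\[
2z_{1-\alpha/2}\,\sigma\sqrt{P_{ii}+Q_{jj}}\,\{1+o_P(1)\},
\]
where $z_{1-\alpha/2}$ is the standard normal quantile.
\end{theorem}

This is the length that \citet{Chen} obtain with the true rank. In comparison
with \citet{Choi}, the fitted rank may grow, no weighting matrices are needed,
and no efficiency is lost. Both of those papers allow missing entries, which we
do not.

\begin{remark}
Replacing $\bar M$ by the average of $m$ basic draws adds at most
$C\sigma^2Rq/m$ to the risk. Thus $m\gg R/r$ draws suffice for
Theorem~\ref{thm:main}(c).
\end{remark}

\begin{remark}
Selecting the rank by thresholding also attains the oracle risk for a strong,
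fully observed signal, and we claim no improvement on that. The theorems show
that AutoGFI attains it without a selection step, and they locate the point at
which this stops.
\end{remark}

\section{Tensor Regression}\label{sec:TR}

\subsection{Problem Definition}

The regression experiments of \citet[Section~6]{Du} use predictors of order two
with independent standard normal entries. We adopt that design:
\[
Y_i=\ip{X_i}{M}+U_i,\qquad X_i\in\R^{p\times q},\qquad i=1,\dots,n,
\]
where the errors are independent $N(0,\sigma^2)$ and independent of the
predictors. The fit has no closed form, and all draws share the same predictors.
We allow the fit to be inexact.

\begin{assumption}\label{ass:TR}
\begin{enumerate}
\item[(a)] The ranks $1\le r=\rank M\le R$ are fixed, $p\to\infty$,
$p/q\to\gamma\in(0,1]$, $n/q\to\infty$ and
$s_r(M)/(\sigma\sqrt{q/n})\to\infty$.
\item[(b)] For a deterministic sequence $\eta_n\to0$, the fitting routine
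measurably returns an element of $\cM_R$ whose residual sum of squares is within
$\eta_n\sigma^2q$ of the infimum over $\cM_R$.
\end{enumerate}
\end{assumption}

Let $\hat M$ be the fit to $Y$. Let $\bar M$ be the mean of the fit to $Y-U^*$,
given $Y$ and the predictors.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:TR}
Under Assumption~\ref{ass:TR},
\begin{align*}
n\sigma^{-2}\|\bar M-M\|^2&=d_r+o_P(q),\\
n\sigma^{-2}\|\hat M-M\|^2&=d_r+(R-r)(\sqrt p+\sqrt q)^2+o_P(q).
\end{align*}
\end{theorem}

The value $\sigma^2d_r/n$ is the asymptotic error of least squares on the true
tangent space. For a large square coefficient with $r=3$ and $R=10$, averaging
over added noise thus divides the squared error by $17/3$ in the limit.

\section{Conclusion}\label{sec:conclude}

The AutoGFI mean pays quadratically for surplus rank, on the scale $R^2q/p$,
whereas least squares and the exact GFD pay linearly, on the scale $Rq$. In an
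overspecified low-rank model, the discrepancy between AutoGFI and the GFD is
therefore an advantage for point estimation.

Our results assume Gaussian noise of known variance. They do not cover missing
entries or tensors of order three and higher, for which
Theorem~\ref{thm:general} bounds the risk for the fitted values by a variance
that remains to be estimated. They also do not account quantitatively for the
$32\times32$ experiments of \citet{Du}, where the dimension is small and an
$\ell_1$ penalty is used.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Technical Details}

We take $\sigma=1$, except when letting $\sigma\to0$. The letters $Z$ and $W$
denote arrays of independent standard normal variables, and $C$ is a constant
that may change between occurrences. We use the moment bounds
$\E\|Z\|_\op^m\le C_mq^{m/2}$ and Weyl's inequality, which states that
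$s_{i+r}(A+A')\le s_i(A)$ when $\rank A'\le r$.

Two further facts are needed repeatedly. If $W$ and $W'$ are jointly Gaussian
with entrywise correlation $\varrho$, and $\Psi=\sum_j\Psi_j$ is the Hermite
expansion of a square integrable map, then
\begin{equation}\label{eq:mehler}
\E\ip{\Psi(W)}{\Psi(W')}=\sum_j\varrho^j\,\E\|\Psi_j\|^2 .
\end{equation}
If $A=\sum_ig_iu_iv_i^\top$ with orthonormal $u_i$ and $v_i$, and
$\rank M\le r$, then
\begin{equation}\label{eq:EY}
\|A-M\|^2\le2r\|A-M\|_\op^2+\sum_{i>r}g_i^2 .
\end{equation}
This follows from the Eckart--Young theorem, since $A-M$ differs from a matrix of
rank at most $2r$ by $\sum_{i>r}g_iu_iv_i^\top$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\mu_0=0$ and $W=(U-U^*)/\sqrt2$. Then
\[
\Lambda=\max_{x\in\cM}\bigl\{\sqrt2\ip Wx-\|x\|^2/2\bigr\}
\]
is a convex function of $W$. Its gradient is $\sqrt2\mu^*$ almost everywhere, and
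$\|\mu^*\|\le2\sqrt2\|W\|$. Two draws from the same data correspond to
correlation $1/2$, and the expectation of their inner product is
$\E\|\bar\mu\|^2$. The Hermite components of $\Lambda$ satisfy
$\E\|\nabla\Lambda_j\|^2=j\E\Lambda_j^2$, so \eqref{eq:mehler} gives
\[
\E\|\bar\mu\|^2=\sum_{j\ge1}j2^{-j}\E\Lambda_j^2\le\tfrac12\Var\Lambda .
\]

For a cone, $\Lambda=\|\Pi W\|^2=\ip W{\Pi W}$, which gives the risk of
$\hat\mu$. Since $\E(U\mid U-U^*)=(U-U^*)/2$, we have
$\E\ip{\bar\mu}U=\frac12\E\ip{\mu^*}{U-U^*}=\E\Lambda$. The Cauchy--Schwarz
inequality gives the lower bound.

Finally, let $m_2(y)$ be the mean of $\|x\|^2$ under the GFD. By scaling,
$\int_\cM\exp(t\ip yx-t^2\|x\|^2/2)\,d\cH^d(x)$ is proportional to $t^{-d}$.
Differentiating at $t=1$ gives $m_2=d+\ip y{\tilde\mu}$. As
$\|\tilde\mu\|^2\le m_2$, the map $\tilde\mu$ has at most linear growth.
Its derivative is the covariance matrix of the GFD, so
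\[
\operatorname{div}\tilde\mu=m_2-\|\tilde\mu\|^2=d+\ip y{\tilde\mu}-\|\tilde\mu\|^2 .
\]
Stein's identity $\E\operatorname{div}\tilde\mu=\E\ip U{\tilde\mu}$ now yields
$\E\|\tilde\mu\|^2=d$.
\end{proof}

Three lemmas prepare the proof of Theorem~\ref{thm:main}. Call a matrix
\emph{regular} if its $p$ singular values are positive and distinct. Call a map
\emph{spectral} if it sends each regular $y=\sum_is_iu_iv_i^\top$ to
$\sum_ih_i(s)u_iv_i^\top$, and call the $h_i$ its \emph{coefficients}.

\begin{lemma}\label{lem:spectral}
Let $\Psi$ be a measurable spectral map of at most linear growth, with
nonnegative coefficients. For $\tau>0$, the map
$\Psi_\tau(y)=\E\Psi(y+\sqrt\tau Z)$ is smooth and spectral. Its coefficients
$g_i$ are nonnegative, and at regular points
\begin{equation}\label{eq:energy}
\|D\Psi_\tau\|^2\ge\sum_{i<j}\frac{(g_i-g_j)^2}{(s_i-s_j)^2},
\end{equation}
where the norm of the derivative is the Hilbert--Schmidt norm. If $\Psi=\Pi_R$,
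then also $g_1\ge\dots\ge g_p$.
\end{lemma}

\begin{proof}
The map $\Psi_\tau$ is smooth and commutes with left and right multiplication by
orthogonal matrices. A diagonal $y$ is fixed by changing the sign of row $i$
together with column $i$, and by changing the sign of a column $j>p$. Hence
$\Psi_\tau(y)$ is diagonal, and $\Psi_\tau$ is spectral.

The derivative of a spectral map is found by differentiating this equivariance;
see also \citet{CST}. At a regular diagonal point it acts on diagonal matrices as
the Jacobian of $g$. For $i<j\le p$ it multiplies
$e_ie_j^\top\pm e_je_i^\top$ by $(g_i\mp g_j)/(s_i\mp s_j)$. For $j>p$ it
multiplies $e_ie_j^\top$ by $g_i/s_i$. The derivatives of two spectral maps with
coefficients $g$ and $g'$ therefore have inner product
\begin{equation}\label{eq:bilinear}
\sum_i\nabla g_i\cdot\nabla g_i'
+\sum_{i<j}\sum_\pm\frac{(g_i\pm g_j)(g_i'\pm g_j')}{(s_i\pm s_j)^2}
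+(q-p)\sum_i\frac{g_ig_i'}{s_i^2}.
\end{equation}
This proves \eqref{eq:energy}. The map $\Pi_R$ is the gradient of the convex
function $\frac12\sum_{i\le R}s_i^2$. In that case $D\Psi_\tau$ is positive
semidefinite, so $(g_i-g_j)/(s_i-s_j)\ge0$, which is the ordering.

Nonnegativity follows by the Beurling--Deny argument. By truncation we may assume
that $\Psi$ is bounded with bounded support. Let $\Psi^\pm$ be the spectral maps
whose coefficients are the positive and negative parts $g_i^\pm$. By
\eqref{eq:bilinear}, almost everywhere,
\[
\ip{D\Psi^-}{D\Psi^+}=-\sum_{i<j}(g_i^-g_j^++g_j^-g_i^+)
\Bigl\{\frac1{(s_i-s_j)^2}-\frac1{(s_i+s_j)^2}\Bigr\}\le0 .
\]
Thus $\ip{D\Psi^-}{D\Psi_\tau}\le-\|D\Psi^-\|^2$, and in particular
$\|D\Psi^-\|\le\|D\Psi_\tau\|$.

The map $\Psi^-$ is locally Lipschitz on the regular set. The complement of that
set has codimension at least two, except for the hypersurface $s_p=0$ when $p=q$.
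There $g_p=0$, by a sign change of the last row, so $\Psi^-$ extends continuously
across it away from a set of codimension two. Hence $\Psi^-$ is absolutely
continuous on almost every line and lies in the Sobolev space $H^1(\R^{pq})$. The
heat equation and integration by parts give
\[
\frac d{d\tau}\int\|\Psi^-\|^2=-\int\ip{\Psi^-}{\Delta\Psi_\tau}
=\int\ip{D\Psi^-}{D\Psi_\tau}\le0 .
\]
Also $\int\|\Psi^-\|^2\le\int\|\Psi_\tau-\Psi\|^2\to0$ as $\tau\to0$. Therefore
$\Psi^-=0$ almost everywhere, and by continuity at every regular point.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $Z$ be $p\times q$ with $2\le p\le q$. With probability at least $1-Cp^{-4}$,
\[
|s_L(Z)-\sqrt p-\sqrt q|\le C\bigl(p^{-1/6}L^{2/3}+\sqrt{\log p}\bigr)
\qquad\text{for all }1\le L\le p .
\]
\end{lemma}

\begin{proof}
The singular values of $Z$ have the law of those of a $p\times p$ bidiagonal
matrix with independent entries $\chi_q,\dots,\chi_{q-p+1}$ on the diagonal and
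$\chi_{p-1},\dots,\chi_1$ below it \citep{Dumitriu}. With the stated probability,
each $\chi_j$ is within $C\sqrt{\log p}$ of $\sqrt j$. It is thus enough to treat
the deterministic matrix $J$ with entries $\sqrt j$, for which
$\|J\|_\op\le\sqrt p+\sqrt q$.

The leading $m\times m$ block of $J$ is within $2m/\sqrt p$, in operator norm, of
$\sqrt qI+\sqrt pS$, where $S$ is the shift matrix. The symmetric part of the
latter has eigenvalues $\sqrt q+\sqrt p\cos\{\pi j/(m+1)\}$. The $L$th singular
value of a matrix is at least the $L$th eigenvalue of its symmetric part. Hence,
for $L\le m\le p$,
\[
s_L(J)\ge\sqrt q+\sqrt p-C\sqrt p\,(L^2/m^2+m/p).
\]
Take $m=\lceil L^{2/3}p^{1/3}\rceil$.
\end{proof}

The next lemma is the main estimate. Its proof follows the scheme of
\citet{Nash}, which derives $L^2$ decay from an $L^1$ bound and an energy
inequality. Related decay estimates for Dyson dynamics are used by
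\citet{Bourgade}. Here the nuclear norm supplies the $L^1$ bound, and the
crowding of singular values at the edge supplies the energy.

\begin{lemma}\label{lem:key}
Let $\rank M\le r$ with $0\le r\le R$, and let $V$ have independent $N(0,\nu)$
entries, where $\nu\in\{1,2\}$. Let $g_i$ be the coefficients of
$F(y)=\E\Pi_R(y+Z)$ at $y=M+V$. Then
\[
\E\sum_{i>r}g_i^2\le\E\|F(M+V)-M\|^2\le C(rq+R^2q/p).
\]
If $R^2/(rp)\to0$, then $\E\sum_{i>r}g_i^2=o(rq)$.
\end{lemma}

\begin{proof}
The first inequality is the Eckart--Young theorem. Let $Z_t$ be an independent
matrix Brownian motion. For $0\le t\le1$ put
\[
Y_t=M+V+Z_t,\qquad F_\tau(y)=\E\Pi_R(y+\sqrt\tau Z),\qquad N_t=F_{1-t}(Y_t),
\]
and let $\psi(t)=\E\|N_t-M\|^2$. The process $N_t$ is a martingale, and so is
$DF_{1-t}(Y_t)$ for $t<1$. By It\^o's formula,
$\psi'(t)=\E\|DF_{1-t}(Y_t)\|^2$. Thus $\psi$ and $\psi'$ are both nondecreasing.

\emph{Step 1: norm bounds.} Let $\omega=\|Y_1-M\|_\op$ and
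$\omega_t=\E(\omega\mid Y_t)$, so that $\E\omega_t^4\le Cq^2$. Since
$s_{R+1}(Y_1)\le\omega$, the matrix $N_1-M$ has operator norm at most $2\omega$.
Its rank is at most $2R$. Jensen's inequality gives
\begin{equation}\label{eq:apriori}
\|N_t-M\|_\op\le2\omega_t,\qquad \|N_t-M\|_*\le4R\omega_t,\qquad
\psi(t)\le C_0Rq .
\end{equation}
By Lemma~\ref{lem:spectral}, the coefficients of $N_t$ are its ordered singular
values. Write $b_i=s_{r+i}(N_t)$ and $\phi(t)=\E\sum_ib_i^2$. Weyl's inequality
gives $b_i\le s_i(N_t-M)$. Together with \eqref{eq:EY}, this yields
\begin{equation}\label{eq:phi}
\beta:=\sum_ib_i\le4R\omega_t,\qquad \psi(t)\le Crq+\phi(t).
\end{equation}

\emph{Step 2: a Nash inequality.} We claim that for $t<1$ and
$(R/p)^{1/2}\le\ell\le1/8$,
\begin{equation}\label{eq:nash}
\phi(t)\le C\Bigl\{\ell^{1/3}\psi'(t)+\frac{R^2q}{\ell p}\Bigr\}.
\end{equation}
Let $L=\lceil\ell p\rceil$. Then $\max(R,\sqrt p)\le L\le2\ell p\le p/4$. For
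$j>L$ we have $b_j\le\beta/L$, so $\sum_{j>L}b_j^2\le\beta^2/L$. For $i\le L$,
average the inequality $b_i^2\le2(b_i-b_j)^2+2\beta^2/L^2$ over $L<j\le2L$. Using
\eqref{eq:energy}, we obtain
\[
\sum_ib_i^2\le\frac2L\{s_{r+1}(Y_t)-s_{r+2L}(Y_t)\}^2\,\|DF_{1-t}(Y_t)\|^2
+\frac{3\beta^2}L .
\]
By Weyl's inequality, the gap in braces is at most
$s_1(Y_t-M)-s_{4L}(Y_t-M)$. As $L\ge\sqrt p$, Lemma~\ref{lem:edge} bounds this by
$Cp^{-1/6}L^{2/3}$, outside an event of probability $Cp^{-4}$. On the exceptional
event we use $\sum_ib_i^2\le\beta^2$. By the Cauchy--Schwarz inequality, that
event contributes at most $CR^2q/p^2$ to $\phi(t)$. Taking expectations proves
\eqref{eq:nash}.

\emph{Step 3: a differential inequality.} Let $x(t)=\psi(t)/(rq+R^2q/p)$. By
\eqref{eq:phi} and \eqref{eq:nash},
\[
x\le C_1(\ell^{1/3}x'+\ell^{-1}).
\]
By \eqref{eq:apriori} we have $x\le C_0p/R$, so the choice $\ell=(C_0/x)^{1/2}$
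satisfies $\ell\ge(R/p)^{1/2}$. When $x$ exceeds a suitable absolute constant
$x_0$, it also satisfies $\ell\le1/8$ and $C_1/\ell\le x/2$. In that case
$x'\ge c_1x^{7/6}$ for an absolute constant $c_1>0$.

If $x(1/2)>x_0$, this inequality holds throughout $[1/2,1)$, since $x$ is
nondecreasing. Integrating $(x^{-1/6})'\le-c_1/6$ then gives
$x(1/2)^{-1/6}\ge c_1/12$. In either case $x(0)\le x(1/2)\le C$, which is the
first assertion.

For the second, let $\eta=R^2/(rp)\to0$. Monotonicity of $\psi'$ gives
$\psi'(0)\le2\psi(1/2)\le Crq$. The value $\ell=\eta^{1/2}$ is eventually
admissible in \eqref{eq:nash}, because $R\ge r$. It gives
$\phi(0)\le C\eta^{1/6}rq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We first compute the debiased draw. Write $X=Y-U^*=\sum_is_iu_iv_i^\top$. The
gradient of the loss is $\bigl((AB^\top-X)B,\,(AB^\top-X)^\top A\bigr)$.
Differentiate it at the minimizer, for an index $i\le R$ with $s_i>\lambda$. This
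shows that $(u_ie_i^\top,v_ie_i^\top)$ and $(u_ie_i^\top,-v_ie_i^\top)$ are
eigenvectors of $H$, with eigenvalues $2s_i-3\lambda$ and $\lambda$. In
particular $\zeta_1\ge\lambda$, unless the fit is zero. Since
$\xi=\lambda\sum_{i\le R}a_i(u_ie_i^\top,v_ie_i^\top)$, the debiased draw is
$M^*=\sum_{i\le R}h_iu_iv_i^\top$, where
\[
h_i=(s_i-\lambda)_+\Bigl(1+\frac{\lambda}{2s_i-3\lambda}\Bigr)^2
\quad\text{if }|2s_i-3\lambda|>c\zeta_1,
\]
and $h_i=(s_i-\lambda)_+$ otherwise. This holds whether or not the zero columns
are removed from $H$. Given $Y$, the number $\zeta_1$, the $h_i$ and the
acceptance indicator $I_{\rm acc}$ depend only on the singular values of $X$.

Let $C_c=(1+1/c)^2$. From $\zeta_1\ge\lambda$ we get $0\le h_i\le C_cs_i$. We also
have $|h_i-s_i|\le3C_c\lambda$. For $s_i\le3\lambda$ this follows from the
previous bound. For $s_i>3\lambda$ it follows from
$s_i-\lambda\le h_i\le s_i(1+\lambda/s_i)^2$. Consequently
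\[
\|M^*-M\|_\op\le3C_c\lambda+2\|U-U^*\|_\op .
\]
As the acceptance probability is at least $1/2$, we get
$\E\|\bar M-M\|_\op^2\le Cq$.

Now fix a regular $Y$. Apply Lemma~\ref{lem:spectral} to the coefficients
$h_iI_{\rm acc}$ and to the coefficients $C_cs_i-h_iI_{\rm acc}$, each taken to be
zero for $i>R$. It shows that $\bar M$ is diagonal in the singular bases of $Y$,
with coefficients between $0$ and $2C_cg_i$, where the $g_i$ are those of $F(Y)$.
The result follows from \eqref{eq:EY} and Lemma~\ref{lem:key}.

(b) At $M=0$ we have $\E\Lambda=\E\sum_{i\le R}s_i(Z)^2\ge Rq$.
Theorem~\ref{thm:general} then bounds the risk below by $R^2q/p$. Moreover,
$\cM_r$ contains a linear space of dimension $rq$, on which the minimax risk is
$rq$. The supremum is at least the average of these two bounds.

(c) We use the notation of the proof of Lemma~\ref{lem:key} and show, for both
values of $\nu$, that
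\begin{equation}\label{eq:linear}
\E\|F(M+V)-M-P_TV\|^2=o(rq).
\end{equation}
This suffices, because $d_r\ge rq$.

The residual $S=Y_1-N_1$ satisfies $\|S\|_\op\le\omega$ and
$S^\top Y_1=S^\top S$. Hence $\|S^\top M\|_\op\le2\omega^2$, and so
$\|PS\|_\op\le2\omega^2/s_r(M)$. The same bound holds for $SQ$. Since
$P_TN_0-M-P_TV=-\E(P_TS\mid Y_0)$, the tangent part of the error in
\eqref{eq:linear} has mean square at most $Crq^2/s_r(M)^2=o(rq)$.

For the normal part, let $\hat Q$ project on the first $r$ right singular vectors
of $Y_0$. We have
\[
s_r(Y_0)\|\hat Q(I-Q)\|_\op\le\|Y_0(I-Q)\|_\op\le\|V\|_\op .
\]
This gives $\|\hat Q(I-Q)\|_\op\le2\|V\|_\op/s_r(M)$ when
$\|V\|_\op\le s_r(M)/2$, and that bound is trivial otherwise. Also
$\|(I-P)N_0\|_\op\le2\omega_0$ by \eqref{eq:apriori}. Splitting $N_0$ into
$N_0\hat Q$ and $N_0(I-\hat Q)$, we find
\[
\|(I-P)N_0(I-Q)\|\le\frac{4\sqrt r\,\omega_0\|V\|_\op}{s_r(M)}
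+\Bigl(\sum_{i>r}g_i^2\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:key}, the right side has mean square $o(rq)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Step 1: the limit $\sigma\to0$.} Choose bases in which $M$ vanishes outside
an invertible $r\times r$ block $M_{11}$. When $M_{11}+\sigma\Delta_{11}$ is
invertible,
\begin{equation}\label{eq:schur}
M+\sigma\Delta\in\cM_R\iff
\rank\{\Delta_{22}-\sigma\Delta_{21}(M_{11}+\sigma\Delta_{11})^{-1}\Delta_{12}\}\le k .
\end{equation}
Let $\cC=\{\Delta:\rank\Delta_{22}\le k\}$, a cone of dimension $d=d_R$. By
\eqref{eq:schur}, on bounded sets $\cC_\sigma=(\cM_R-M)/\sigma$ is the image of
$\cC$ under diffeomorphisms that tend to the identity in $C^1$. The point of
$\cC_\sigma$ nearest to $z$ has norm at most $2\|z\|$. For almost every $z$ it
therefore converges to the nearest point of $\cC$, which is $P_Tz+\Pi_kz_{22}$.
Dominated convergence gives the limits for $\hat M$ and $\bar M$, with
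\[
w=\E\|\Pi_kZ\|^2,\qquad \cE=\E\bigl\|\E\{\Pi_k(Z+Z')\mid Z\}\bigr\|^2,
\]
where $Z$ and $Z'$ are independent and of size $p'\times q'$.

For $\tilde M$, the same diffeomorphisms show that $\cH^d$ on $\cC_\sigma$
converges vaguely to $\cH^d$ on $\cC$. In particular, the mass of the unit ball
is bounded below for small $\sigma$. A real algebraic set of dimension $d$ has
measure at most $Ct^d$ in any ball of radius $t$, where $C$ depends only on the
ambient dimension and the degrees of its equations \citep[Chapter~5]{Yomdin}. The
tails are thus uniformly negligible, and the rescaled GFD mean converges for each
value $z$ of $U/\sigma$. The same two bounds show that $\exp(\|x-z\|^2/4)$ has
mean at most $C\exp\{(\|z\|+1)^2/2\}$ under the rescaled GFD. By Jensen's
inequality, the rescaled GFD mean has norm at most $C(1+\|z\|)$. Dominated
convergence and Theorem~\ref{thm:general} give the limit
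$d_R=d_r+k(p'+q'-k)$.

\emph{Step 2: reduction to fixed Hermite degrees.} From now on we drop the primes
on $p$ and $q$. Lemma~\ref{lem:edge} and the moment bounds give
$w\sim k(\sqrt p+\sqrt q)^2$. Put $\kappa=w/\sqrt{pq}$, which is of order $k$.
Let $m_j$ be the mean square of the Hermite component of degree $j$ of
$\Pi_k(W)$. It vanishes for even $j$, because $\Pi_k$ is odd. By
\eqref{eq:mehler}, and by Lemma~\ref{lem:key} with $M=0$, $r=0$, $R=k$ and
$\nu=2$,
\[
\cE=2\sum_j2^{-j}m_j,\qquad 3\sum_j(2/3)^jm_j\le Ck^2 .
\]
The terms with $j>J$ therefore contribute at most $C(3/4)^J$ to $\cE/\kappa^2$.
It suffices to prove that
\begin{equation}\label{eq:weights}
m_{2l+1}/\kappa^2\to(l+1)^2\qquad\text{for each fixed }l\ge0,
\end{equation}
since $\sum_{l\ge0}(l+1)^24^{-l}=80/27$.

\emph{Step 3: proof of \eqref{eq:weights}.} The eigenvalues of $WW^\top/q$ have
the Marchenko--Pastur limit. That density, multiplied by $x$, is the semicircle
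density with center $1+\gamma$ and radius $2\sqrt\gamma$. Its orthonormal
polynomials $\pi_l$ are shifted Chebyshev polynomials of the second kind, and
$\pi_l$ equals $l+1$ at the right endpoint. Define
\[
\Phi_l(W)=(pq)^{-1/2}\,\pi_l(WW^\top/q)\,W .
\]
The Marchenko--Pastur theorem, Lemma~\ref{lem:edge} and the moment bounds give
\begin{equation}\label{eq:gram}
\ip{\Phi_l}{\Phi_{l'}}\to1_{\{l=l'\}},\qquad
\frac{\ip{\Pi_kW}{\Phi_l}}{\kappa}=\frac1w\sum_{i\le k}s_i^2\pi_l(s_i^2/q)\to l+1
\qquad\text{in }L^2 .
\end{equation}
The map $\Pi_k$ and all the $\Phi_l$ are gradients of functions that are
invariant under left and right orthogonal multiplication.

We claim the following. Suppose that $\Psi=\nabla f$ is a linear combination of
these maps, and that $\ip\Psi{\Phi_l}\to0$ in $L^2$ for $l\le J$. Then the
projection $\Psi^\circ$ of $\Psi$ on polynomial maps of degree at most $2J+1$
tends to zero in $L^2$.

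Indeed, $\Psi^\circ$ is the gradient of the projection of $f$ on polynomials of
degree at most $2J+2$. That projection is invariant, so it is a polynomial in the
traces of powers of $WW^\top$. Hence $\Psi^\circ=\sum_{l\le J}c_l\Phi_l$, where
the $c_l$ are scalar polynomials of degree at most $2J$. Gaussian
hypercontractivity gives $\|c_l\|_{L^4}\le3^J\|c_l\|_{L^2}$. With
\eqref{eq:gram}, we get
\[
\{1+o(1)\}\sum_l\E c_l^2=\E\|\Psi^\circ\|^2=\E\ip\Psi{\Psi^\circ}
\le o(1)\Bigl(\sum_l\E c_l^2\Bigr)^{1/2},
\]
which proves the claim.

Apply the claim to $\Psi=\Phi_l$ with $J=l-1$, for $l\ge1$. Since $\Phi_l$ is odd
and of degree $2l+1$, it differs by $o(1)$ in $L^2$ from its Hermite component of
degree $2l+1$. For $l=0$ this holds exactly. Applying the claim again, to
$\Psi=\Pi_k/\kappa-\sum_{l\le J}(l+1)\Phi_l$, gives \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
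Let $V=U-U^*$ and $S=F(M+V)-M-P_TV$. By \eqref{eq:linear} with $\nu=2$,
$\E\|S\|^2=o(q)$. The law of $S$ is invariant under left multiplication by
orthogonal matrices that fix the range of $P$ pointwise, and likewise on the
right for $Q$. Averaging over these two groups gives
\[
\E S_{ij}^2\le\Bigl(P_{ii}+\frac1{p-r}\Bigr)\Bigl(Q_{jj}+\frac1{q-r}\Bigr)\E\|S\|^2
=o(1/p).
\]
The variance of $(P_TU)_{ij}$ is $v=P_{ii}+Q_{jj}-P_{ii}Q_{jj}$, which is
asymptotic to $P_{ii}+Q_{jj}$. Hence
\[
(M^{**}_{ij}-M_{ij})/\sqrt v=\zeta-\zeta^*+o_P(1),
\]
where $\zeta$ and $\zeta^*$ are standard normal functions of $U$ and of $U^*$,
respectively. By Markov's inequality, the conditional probability given $U$ that
the remainder exceeds any fixed positive number in absolute value is $o_P(1)$.
The two conditional quantiles of the left side are therefore
$\zeta\pm z_{1-\alpha/2}+o_P(1)$. Both assertions follow.
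\end{proof}

For regression we need decorrelation of all approximate fits at once. Put
$\bar s=\sqrt p+\sqrt q$.

\begin{lemma}\label{lem:robust}
Let $k\ge1$ be fixed, $p\to\infty$, $p/q\to\gamma\in(0,1]$ and $\eta\to0$. Define
\[
\cN(W)=\bigl\{S\in\cM_k:\ \ip WS-\tfrac12\|S\|^2\ge\tfrac12k\bar s^2-\eta q\bigr\}.
\]
Then $\|S\|^2=k\bar s^2+o_P(q)$ uniformly over $S\in\cN(W)$. If $W$ and $W'$ have
correlation $1/2$, then $\ip S{S'}\le o_P(q)$ uniformly over $S\in\cN(W)$ and
$S'\in\cN(W')$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. The statements below hold with probability tending to one,
uniformly over $S\in\cN(W)$.

\emph{Step 1: a small net.} Let $S=\sum_{i\le k}\tau_ia_ib_i^\top$ be a singular
value decomposition. The objective is the sum of the $k$ terms
\[
\tfrac12(a_i^\top Wb_i)^2-\tfrac12(\tau_i-a_i^\top Wb_i)^2 .
\]
Each is at most $\frac12s_1(W)^2=\frac12\bar s^2+o_P(q)$. So both $\tau_i$ and
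$a_i^\top Wb_i$ equal $\bar s+o_P(\sqrt q)$, which proves the first assertion.

For fixed $\delta\in(0,1)$, the ratio $s_{\lceil\delta p\rceil}(W)/\bar s$ has a
limit below one, by the Marchenko--Pastur theorem. Since $\|Wb_i\|$ and
$\|W^\top a_i\|$ are at least $a_i^\top Wb_i$, the vectors $a_i$ and $b_i$ lie
within $o_P(1)$ of the spans of the first $\lceil\delta p\rceil$ left and right
singular vectors of $W$. Thus $\cN(W)$ contains an $\varepsilon\sqrt q$-net of
size at most $(C/\varepsilon)^{2k\lceil\delta p\rceil}$. For small $\delta$, this
is at most $\exp(\varepsilon^2q/4)$.

\emph{Step 2: a small multiple of $S$ creates no outlier.} We use the following
result of \citet{BGN}. Let $J=\sum_{i\le k}e_ie_i^\top$ and $\theta,a>0$. Divided
by $\bar s$, the first $k$ singular values of $aW+\theta(pq)^{1/4}J$ converge in
probability to a common limit. The limit equals $a$ if $\theta\le a$, and exceeds
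$a$ otherwise.

Let $A_0=\frac12W+\frac34(pq)^{1/4}J$. As $\frac34>\frac12$, there is a fixed
$t\in(0,1)$, not depending on $\varepsilon$, with
$s_k(A_0)\ge(\frac12+2t)\bar s$. Put $A=\frac12W+tS$. We claim that
\begin{equation}\label{eq:major}
\sum_{i\le j}s_i(A)\le\sum_{i\le j}\{s_i(A_0)+\varepsilon\sqrt q\}
\qquad\text{for all }j\le p .
\end{equation}
For $i\le k$, Step~1 gives $s_i(A)\le s_i(A_0)$. For $k<i\le\delta'p$, Weyl's
inequality gives $s_i(A)-s_i(A_0)\le\frac12\{s_1(W)-s_{i+k}(W)\}$. By
Lemma~\ref{lem:edge}, this is at most $\varepsilon\sqrt q$ for a small fixed
$\delta'>0$. For $j>\delta'p$, the two sums of singular values differ by at most
$\|A-A_0\|_*\le C\sqrt q\le j\varepsilon\sqrt q$. This proves \eqref{eq:major}.

Write $W'=\frac12W+\frac{\sqrt3}2Z$, with $Z$ independent of $W$. For a fixed
matrix $A$ let $m(A)=\E\|A+\frac{\sqrt3}2Z\|_\op$. This function is convex and
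orthogonally invariant, so it is monotone under weak majorization of singular
values. It is also $1$-Lipschitz in operator norm. Hence \eqref{eq:major} gives
$m(A)\le m(A_0)+\varepsilon\sqrt q$. As $\frac34<1$, the quoted result and the
moment bounds give
\[
m(A_0)=\E\bigl(\|W'+\tfrac34(pq)^{1/4}J\|_\op\bigm|W\bigr)=\bar s+o_P(\sqrt q).
\]

\emph{Step 3: conclusion.} Given $W$ and $S$, Gaussian concentration shows that
$\|W'+tS\|_\op$ exceeds $m(A)+\varepsilon\sqrt q$ with probability at most
$\exp(-\varepsilon^2q/2)$. Take a union bound over the net and let
$\varepsilon\downarrow0$. This gives
\[
\sup_{S\in\cN(W)}\|W'+tS\|_\op\le\bar s+o_P(\sqrt q).
\]
For $S'\in\cN(W')$ it follows that
\[
\tfrac12k\bar s^2-\eta q+t\ip S{S'}\le\ip{W'+tS}{S'}-\tfrac12\|S'\|^2
\le\tfrac12k\|W'+tS\|_\op^2\le\tfrac12k\bar s^2+o_P(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TR}]
Since $n/q\to\infty$, the restricted isometry theorem for Gaussian designs
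\citep[Theorem~2.3]{CandesPlan} provides $\delta_n\to0$ such that the event
\[
\mathcal A=\Bigl\{\Bigl|n^{-1}\sum_i\ip{X_i}\Delta^2-\|\Delta\|^2\Bigr|
\le\delta_n\|\Delta\|^2\ \text{ for all }\Delta\in\cM_{2R}\Bigr\}
\]
has probability tending to one. It depends only on the predictors.

Take two independent perturbations $U^{*1}$ and $U^{*2}$, with fits $M^{*1}$ and
$M^{*2}$. For $b=1,2$ put
\[
\Delta^b=\sqrt n(M^{*b}-M),\qquad V^b=n^{-1/2}\sum_i(U_i-U_i^{*b})X_i .
\]
Given the three noise vectors, the entries of $(V^1,V^2)$ are independent
centered Gaussian pairs. Their covariance matrix $\Sigma_n$ tends in probability
to $\bigl(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\bigr)$. Write the pair as
$\Sigma_n^{1/2}$ applied to two independent standard matrices, and replace
$\Sigma_n$ by its limit. This produces standard matrices $W^1$ and $W^2$, with
correlation $1/2$, such that $\|V^b-\sqrt2W^b\|_\op=o_P(\sqrt q)$.

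By Assumption~\ref{ass:TR}(b), $\Delta^b$ maximizes
$\ip{V^b}\Delta-(2n)^{-1}\sum_i\ip{X_i}\Delta^2$ over $\sqrt n(\cM_R-M)$, up to
$o(q)$. Comparison with $\Delta=0$ shows that on $\mathcal A$,
\begin{equation}\label{eq:size}
\|\Delta^b\|\le C(\|V^b\|_\op+\sqrt q).
\end{equation}
For feasible points of this size, replacing the quadratic term by
$\frac12\|\Delta\|^2$ changes the objective by $o_P(q)$.

Now use \eqref{eq:schur} with $n^{-1/2}$ in place of $\sigma$. Every feasible
point of norm $O_P(\sqrt q)$ differs from a point of $\cC$ by a matrix of rank at
most $r$ and norm
\[
O_P\bigl(q/\{\sqrt n\,s_r(M)\}\bigr)=o_P(\sqrt q),
\]
and the same holds with the two sets exchanged. Such a change moves the objective
by $o_P(q)$. Therefore $\Delta^b$ is within $o_P(\sqrt q)$ of a point that
maximizes $\ip{V^b}\Delta-\frac12\|\Delta\|^2$ over $\cC$ up to $o_P(q)$.

On $\cC$ this objective separates into a tangent part, which is a strongly
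concave quadratic maximized at $P_TV^b$, and a part involving only
$\Delta_{22}$. Hence, in Frobenius norm,
\begin{equation}\label{eq:split}
\Gamma^b:=\Delta^b-P_TV^b=\sqrt2S^b+o_P(\sqrt q).
\end{equation}
Here $S^b$ is supported on the lower right block. It belongs to $\cN(W^b_{22})$
with probability tending to one, for $k=R-r$ and some $\eta\to0$. If $R=r$, then
$S^b=0$. Lemma~\ref{lem:robust} gives $\ip{\Gamma^1}{\Gamma^2}\le o_P(q)$.

By \eqref{eq:size}, the variables $1_{\mathcal A}\ip{\Gamma^1}{\Gamma^2}/q$ are
bounded in $L^2$. The two draws are independent given the data, so
\[
\E\bigl\{1_{\mathcal A}\|\E(\Gamma^1\mid X,U)\|^2\bigr\}
=\E\bigl\{1_{\mathcal A}\ip{\Gamma^1}{\Gamma^2}\bigr\}\le o(q).
\]
It follows that
\[
\sqrt n(\bar M-M)=P_T\Bigl(n^{-1/2}\sum_iU_iX_i\Bigr)+o_P(\sqrt q).
\]
Given $U$, the squared norm of the leading term is distributed as
$n^{-1}\|U\|^2\chi^2_{d_r}$, which is $d_r+o_P(q)$. This proves the first
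assertion.

The argument for \eqref{eq:split} also applies to the unperturbed fit, with the
factor $\sqrt2$ replaced by one. The tangent term is orthogonal to $S$, and
$\|S\|^2=(R-r)\bar s^2+o_P(q)$ by Lemma~\ref{lem:robust}. This proves the second
assertion.
\end{proof}

\end{document}
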